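# Periodic Stationary-Point Search Without a Trap: Hamiltonian Fixed Points on the Four-Torus Are Frege-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary points of a small periodic function on $\mathbb R^{2n}$ are the fixed points of the symplectic map it generates, and descent finds one. The Conley–Zehnder theorem guarantees a fixed point for every composition of such maps. We determine the complexity of finding this fixed point for every fixed $n\ge2$. When the generating functions are circuit-encoded splines and the accuracy is written in binary, the problem is complete for FREGE, the class of total NP search problems that reduce to finding an error in a succinct Frege proof of a contradiction. It is therefore hard for PLS, PPA and PPP at once, and it has no black-box reduction to local search or to Brouwer's theorem. Hardness holds for three factors with uniformly bounded Hessians, whereas with at most two factors the problem lies in PLS. The proof encodes a refutation as a periodic motion of noncrossing wires, and then rotates the minimum and maximum of a generating function into saddles. For $n=1$ we prove only membership in FREGE.

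## 1 Introduction

What makes a stationary point on a torus findable? The usual answer is that the function has a minimum. Descent cannot continue forever, so the search lies in the local-search class PLS, and Hollender and Zampetakis (2025) proved PLS-hardness with a periodic construction. The scale-adaptive Cut-and-Flow algorithm of Li rests on the same fact. It surrounds a low pivot with a higher boundary, called an *exact trap*, and then shrinks the trap. Li also stresses that a field with a potential and zero periods behaves differently from a generic Brouwer field.

Periodicity and zero periods support a much stronger existence theorem. Let $J$ be the standard symplectic matrix. A periodic function $S$ on $\mathbb R^{2n}$ with small Hessian generates a map $\Psi_S:z\mapsto z'$ through

$$z'-z=J\nabla S\Big(\frac{z+z'}2\Big). \tag{1.1}$$

The fixed points of $\Psi_S$ are the stationary points of $S$. Finite products of such maps are the Hamiltonian diffeomorphisms of $\mathbb T^{2n}$. Arnold conjectured, and Conley and Zehnder (1983) proved, that every such product has at least $2n+1$ fixed points.

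Neither familiar argument supplies even one of them. Degree theory fails because the torus has Euler characteristic zero. Descent fails because the relevant function, the action, is unbounded above and below. We ask whether an algorithm can nevertheless recover a trap, or reduce the search to Brouwer's theorem.

No black-box algorithm can do either. Let $\mathrm{HAM}_n$ be the problem of finding an approximate fixed point of $\Psi_{S_k}\circ\dots\circ\Psi_{S_1}$, together with its intermediate points. The $S_j$ are splines whose coefficients are computed by circuits, and the accuracy is given in binary. We prove that

$$\mathrm{HAM}_n\ \text{ is FREGE-complete for every fixed } n\ge2. \tag{1.2}$$

The class FREGE contains PLS, PPAD, PPA and PPP. The threshold in the number of factors is sharp: the problem is in PLS for $k\le2$ and is FREGE-complete for $k=3$.

The hardness proof has three steps. We first turn an arbitrary problem in FREGE into an exponentially long sequence of diagrams of noncrossing wires. The first diagram connects its two terminals and the last does not. Each step either preserves connectivity for a simple local reason or reveals a solution.

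Next we draw the diagrams as a periodic family of planar functions that equal $s^2-y^2$ at infinity. Except during the steps that reveal a solution, all their critical values increase with the periodic parameter. The resulting function of three variables is therefore stationary only at solutions.

This construction can hide a circle of saddles, but a function on a torus also has a minimum and a maximum. The last step removes them by the following observation:

> after one plane has been turned through almost a full revolution, a minimum looks like a saddle.

Two factors perform the turn, and the third carries the diagrams.

The closest precedents classify other existence theorems. Brouwer's theorem and the hairy ball theorem are PPAD-complete (Papadimitriou, 1994; Goldberg and Hollender, 2021). Tucker's lemma is PPA-complete (Aisenberg et al., 2020), and KKT search on a box is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2022). The class FREGE comes from bounded arithmetic. Its complete problems include local improvement principles and Frege consistency search (Kołodziejczyk et al., 2011; Beckmann and Buss, 2017). We use its description by Thapen (2024), a succinct form of the game of Pudlák and Buss (1995). We know of no earlier complexity classification of Hamiltonian fixed points.

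Several ingredients are borrowed. Our wire diagrams use Bennett's (1973) uncomputation, in a recursion resembling Barrington's (1989). The principle that critical values cannot all increase around a loop appears in work of Colin et al. (2017) on positive Legendrian isotopies. Membership combines a discrete action in the manner of Chaperon (1984) with a matching in the manner of Forman (1998). The spline encoding follows Li.

The result has three limits. Hardness needs exponentially small accuracy. We do not prove completeness on $\mathbb T^2$. We also do not settle Li's deterministic query problem in three dimensions, for which see Ou et al. (2027).

**Organization.** Section 2 defines the problem and the class. Section 3.1 builds the wire diagrams, Section 3.2 turns them into a periodic function, and Section 3.3 builds the Hamiltonian map. Section 3.4 proves membership. The appendices treat spline approximation and the bookkeeping for the diagrams.

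## 2 Generating functions, splines, and untrusted oracles

Norms are Euclidean unless indicated. We write $z=(q_1,p_1,\dots,q_n,p_n)$ and $J\nabla S=(\partial_{p_1}S,-\partial_{q_1}S,\dots,\partial_{p_n}S,-\partial_{q_n}S)$. Reductions are polynomial-time many-one reductions between search problems, and "poly" denotes a polynomial in the instance length.

**Definition 2.1 (Admissible generating function).** A $C^2$ function $S$ on $\mathbb T^{2n}$ is *admissible* if $\det(I+\frac t2J\nabla^2S)\ne0$ everywhere, for all $|t|\le1$.

For such $S$, each map $\mathrm{id}+\frac t2J\nabla S$ is a proper local diffeomorphism of $\mathbb R^{2n}$, hence a diffeomorphism. Equation (1.1) then defines

$$\Psi_S=(\mathrm{id}+\tfrac12J\nabla S)\circ(\mathrm{id}-\tfrac12J\nabla S)^{-1}.$$

This is a Hamiltonian diffeomorphism of the torus: differentiation shows that $\Psi_{tS}$ is the flow of the Hamiltonian $S\circ(\mathrm{id}+\frac t2J\nabla S)^{-1}$.

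A *spline* on $\mathbb T^d$ is specified by a power of two $\nu\ge4$ and a Boolean circuit that returns a fixed-point binary number $a_v$ for each $v\in(\mathbb Z/\nu\mathbb Z)^d$. It is the function $\sum_va_v\prod_iB_3(\nu x_i-v_i)$, where $B_3$ is the $\nu$-periodized cubic B-spline. For fixed $d$, its value and gradient are exactly computable at rational points in polynomial time. Its derivatives through order two are bounded by a known $2^{\rm poly}$. The encoding therefore needs no smoothness promise.

**Definition 2.2 (The problem $\mathrm{HAM}_n$).** The input consists of splines $S_1,\dots,S_k$ on $\mathbb T^{2n}$ and a rational $\varepsilon>0$ in binary. The task is to find rational $z_1,\dots,z_k\in\mathbb R^{2n}$ such that, with $z_{k+1}=z_1$ and $m_j=(z_j+z_{j+1})/2$, every residual

$$r_j=z_{j+1}-z_j-J\nabla S_j(m_j) \tag{2.1}$$

has norm at most $\varepsilon$.

Section 3.4 shows that a solution of polynomial length exists whether or not the $S_j$ are admissible.

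**Lemma 2.3 (Two factors).** *The restriction of $\mathrm{HAM}_n$ to $k\le2$ lies in PLS.*

*Proof.* Gradient descent with rounding places stationary-point search for a periodic spline in PLS. For $k=1$ this is the whole problem. For $k=2$, find $m$ with $\|\nabla(S_1+S_2)(m)\|\le\varepsilon$, and put $z_1=m-\frac12J\nabla S_1(m)$ and $z_2=m+\frac12J\nabla S_1(m)$. □

Call a function depending on an instance *tame* if it has the following two properties. It is $C^2$, with its derivatives through order two and the Lipschitz constant of its Hessian bounded by $2^{\rm poly}$. Its values can be computed to $t$ bits in time polynomial in $t$ and the input length.

**Lemma 2.4 (Spline approximation).** *Given a tame function on a torus of fixed dimension and a tolerance $2^{-\rm poly}$, one can construct in polynomial time a spline within that tolerance in the $C^2$ norm.*

The proof is in Appendix A.

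We now define the class. A *formula* is a closed prenex quantified Boolean formula whose matrix is a circuit. If $A$ has a quantifier, let $A_0$ and $A_1$ be the results of substituting $0$ and $1$ for the outermost variable. An *oracle* $O$ assigns an arbitrary bit to each formula. It has an *error* at $A$ in either of two cases:

- $A$ is quantifier-free and $O(A)$ is not its truth value;
- $O(A)\ne O(A_0)\circ O(A_1)$, where $\circ$ is $\vee$ for an outermost $\exists$ and $\wedge$ for an outermost $\forall$.

**Definition 2.5 (The class FREGE).** A total NP search problem is in FREGE if some polynomial-time *solver*, given an instance and any oracle, outputs either a solution or an error among the answers it has received.

**Theorem 2.6 (Beckmann and Buss; Thapen).** *For a total NP search problem, the following are equivalent: it lies in FREGE; it reduces to Frege consistency search; it reduces to a problem whose totality is provable in the theory $U^1_2$. The class contains PLS, PPA and PPP.*

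See Beckmann and Buss (2017) and Thapen (2024, Theorem 5.3 and Section 9). The inclusions are Thapen's Proposition 5.7 and Theorems 5.9 and 5.10.

## 3 Fixed points without a trap

**Theorem 3.1 (Hamiltonian fixed points).** *For every fixed $n\ge1$, $\mathrm{HAM}_n$ lies in FREGE. For every fixed $n\ge2$ it is FREGE-complete. Hardness holds with $k=3$, with all three splines admissible, and with their Hessians bounded by an absolute constant.*

**Corollary 3.2.** *For $n\ge2$, $\mathrm{HAM}_n$ is hard for PLS, PPA and PPP. It has no black-box reduction to any of these classes, and hence none to PPAD.*

*Proof.* The reduction below uses the solver and the matrices of its formulas only by evaluating them. It therefore relativizes, as do the inclusions in Theorem 2.6. Relative to suitable oracles, PPA is contained in neither PLS nor PPP, and PPP is not contained in PPA (Beame et al., 1998; Morioka, 2001). □

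*Proof idea for Theorem 3.1.* A formula can be evaluated by a diagram of wires that never cross or merge. Run the solver with these diagrams as its oracle. Each branch that ends in an error can be cut by moves that preserve connectivity, and the remaining branches end in solutions. The moves become deformations that lower no critical value, and a small upward drift then removes all stationary points from them. For membership, the absence of stationary points would let us extend a cocycle across a disc over which it cannot extend.

Until Section 3.4, fix a problem in FREGE, its solver, and an instance.

### 3.1 Noncrossing wires

Write $[a]=\{0,\dots,a-1\}$. A *letter* $f:a\to b$ is an increasing bijection from a subset of $[a]$ onto a subset of $[b]$. The pairs $(x,f(x))$ are its *wires*. A *word* is a composable sequence of letters, read from left to right. The word $U^{-1}$ lists the inverse letters in reverse order.

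Identify $[a]\times[c]$ with $[ac]$ lexicographically. The product $f\otimes g$ of two letters is then a letter. This would fail if wires could merge. In a product, a number stands for an identity letter, and $U\otimes c$ and $c\otimes U$ are formed letter by letter.

A *move* replaces two adjacent letters by their composite, or does the reverse. A *fault* replaces a letter by another with the same source and target, and is labelled with a solution of the instance. A *film* is a sequence of words in which each step is a move, a fault, or idle.

A word or film is *explicit* if all its size parameters are at most $2^{\rm poly}$ and it can be indexed in polynomial time. Indexing means computing the kind, position and label of a given step, the length of a given word, and the source, target, number of wires and $j$th wire of a given letter.

Write $U\sim V$ when an explicit film joins $U$ to $V$. Films can be reversed, concatenated, multiplied by identities, and performed inside a longer word. Appendix B verifies that all films below are explicit.

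**Proposition 3.3 (Cutting the wire).** *There is an explicit film from $\mathrm{id}_1$ to the letter $1\to1$ with no wire.*

Moves preserve the composite of a word, so this film must contain a fault. To build it we need the interchange, copying and Frobenius laws for partial injections (see Giles, 2014), realized by films. Let $\Delta_{a,c}:ac\to aca$ be the letter $(x,y)\mapsto(x,y,x)$, and put $\Delta_a=\Delta_{a,1}$.

**Lemma 3.4 (Three laws).** *For explicit words $U:a\to b$ and $V:c\to d$,*

$$(U\otimes c)(b\otimes V)\sim(a\otimes V)(U\otimes d). \tag{3.1}$$

*For an explicit word $U:1\to a$ and $c\le2^{\rm poly}$,*

$$(U\otimes c)(ac\otimes U)\sim(U\otimes c)\,\Delta_{a,c}, \tag{3.2}$$

$$(a\otimes U)\,\Delta_a^{-1}\sim U^{-1}U. \tag{3.3}$$

*Proof.* Both $(f\otimes\mathrm{id})(\mathrm{id}\otimes g)$ and $(\mathrm{id}\otimes g)(f\otimes\mathrm{id})$ compose to $f\otimes g$. Thus two moves carry a letter of $V$ past a letter of $U$, which proves (3.1).

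For the other laws, write $U=f_1\cdots f_\ell$ with $f_t:a_{t-1}\to a_t$. Put $U_t=f_1\cdots f_t$ and $U^t=f_{t+1}\cdots f_\ell$. Consider

$$K_t=(U_t\otimes c)\,\Delta_{a_t,c}\,(U^t\otimes ca_t)(ac\otimes U^t).$$

Up to an identity letter, $K_0$ and $K_\ell$ are the two sides of (3.2). Starting from $K_{t-1}$, use (3.1) to carry $ac\otimes f_t$ leftward past $U^t\otimes ca_{t-1}$. Then replace

$$\Delta_{a_{t-1},c}\,(f_t\otimes ca_{t-1})(a_tc\otimes f_t)\qquad\text{by}\qquad(f_t\otimes c)\,\Delta_{a_t,c}.$$

Both compose to $(x,y)\mapsto(f_t(x),y,f_t(x))$. The result is $K_t$.

Similarly, consider

$$R_t=(U^t)^{-1}(a_t\otimes U_t)\,\Delta_{a_t}^{-1}\,U^t.$$

Up to an identity letter, $R_\ell$ and $R_0$ are the two sides of (3.3). In $R_t$, replace

$$(a_t\otimes f_t)\,\Delta_{a_t}^{-1}\qquad\text{by}\qquad(f_t^{-1}\otimes a_{t-1})\,\Delta_{a_{t-1}}^{-1}\,f_t.$$

Both compose to $(f_t(x),x)\mapsto f_t(x)$. Carrying $f_t^{-1}\otimes a_{t-1}$ leftward past $a_t\otimes U_{t-1}$ gives $R_{t-1}$. □

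Assign to each formula $A$ a word $W_A:1\to2$. If $A$ is quantifier-free, $W_A$ is one letter, with a single wire from $0$ to the truth value of $A$. Otherwise put

$$\Pi=W_{A_0}(2\otimes W_{A_1}),\qquad \Gamma(a,b)=(a\circ b,a,b),\qquad W_A=\Pi\,\Gamma\,(2\otimes\Pi^{-1}). \tag{3.4}$$

The map $\Gamma:4\to8$ is increasing because both $\vee$ and $\wedge$ are nondecreasing along $00,01,10,11$.

**Lemma 3.5 (Evaluation).** *For every formula $A$ of polynomial length,*

$$W_AW_A^{-1}\sim\mathrm{id}_1. \tag{3.5}$$

*If $A$ has a quantifier, then also*

$$W_A(2\otimes\Pi)\sim\Pi\,\Gamma. \tag{3.6}$$

*Proof.* Applying (3.3), (3.1) and (3.2) in turn gives

$$\begin{aligned}
\Pi\,\Gamma\,(2\otimes\Pi^{-1}\Pi)
&\sim\Pi\,\Gamma\,(8\otimes\Pi)(2\otimes\Delta_4^{-1})\\
&\sim\Pi\,(4\otimes\Pi)(\Gamma\otimes4)(2\otimes\Delta_4^{-1})\\
&\sim\Pi\,\Delta_4\,(\Gamma\otimes4)(2\otimes\Delta_4^{-1}).
\end{aligned}$$

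The last three letters compose to $\Gamma$, which proves (3.6).

For a quantifier-free formula, (3.5) is one move. Otherwise (3.6) gives

$$W_AW_A^{-1}=W_A(2\otimes\Pi)\,\Gamma^{-1}\Pi^{-1}\sim\Pi\,\Gamma\,\Gamma^{-1}\Pi^{-1}\sim W_{A_0}(2\otimes W_{A_1}W_{A_1}^{-1})W_{A_0}^{-1}.$$

Apply induction first to $A_1$ and then to $A_0$. □

*Proof of Proposition 3.3.* We may assume that the solver never repeats a query, so that every sequence of answers comes from some oracle. Now extend it as follows. Before announcing an error at $A$, it asks $A$ again, followed by $A_0$ and $A_1$ if they exist. It stops at once if an answer has changed. Each leaf of its decision tree then has one of four types:

1. a solution has been found;
2. the last query repeats an earlier one and has a different answer;
3. the last query is quantifier-free and has the wrong answer;
4. the last three queries are $A,A_0,A_1$, and their answers are outside the range of $\Gamma$.

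For a node $\pi\in\{0,1\}^j$ reached through queries $A^1,\dots,A^j$, put

$$V_\pi=\mathrm{id}_1\,W_{A^1}(2\otimes W_{A^2})\cdots(2^{j-1}\otimes W_{A^j}).$$

Let $\phi_\pi$ be the identity on $[2^j]$ with the wire at $\pi$ removed. We prove, from the leaves upward, that

$$V_\pi\sim V_\pi\phi_\pi. \tag{3.7}$$

At a leaf of type 1, split off an identity letter and change it into $\phi_\pi$ by a fault.

At any other leaf, we claim that $V_\pi\sim Xf$ for some word $X$ and some letter $f$ whose range omits $\pi$. For type 3, the word $V_\pi$ already has this form. For type 4, use (3.6). For type 2, let $A$ be the repeated query, and let $Y:1\to c$ be the word for the intervening queries. Up to multiplication by an identity, $V_\pi$ ends with

$$W_A(2\otimes Y)(2c\otimes W_A)\sim Y(W_A\otimes c)(2c\otimes W_A)\sim Y(W_A\otimes c)\,\Delta_{2,c},$$

by (3.1) and (3.2). This proves the claim. Split $f$ into $f\phi_\pi$, and run the film backward on the prefix $Xf$ to obtain (3.7).

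At an internal node with next query $A$, put $D=2^j\otimes W_A$. Both children have the word $V_\pi D$. By (3.5), the two inductive hypotheses, (3.1), and (3.5) again,

$$V_\pi\sim V_\pi DD^{-1}\sim V_\pi D\,\phi_{\pi0}\phi_{\pi1}D^{-1}\sim V_\pi D\,(\phi_\pi\otimes2)D^{-1}\sim V_\pi DD^{-1}\phi_\pi\sim V_\pi\phi_\pi.$$

At the root, $V_\pi=\mathrm{id}_1$ and $\phi_\pi$ has no wire. □

### 3.2 A loop of rising critical values

**Proposition 3.6 (Hiding a circle of saddles).** *There are a tame function $P_0:\mathbb T\times\mathbb R^2\to[-\frac1{10},\frac1{10}]$ and a computable $\eta\in[2^{-\rm poly},1]$ with the following properties.*

1. *$P_0(\theta,s,y)=0$ when $s^2+y^2\ge1$.*
2. *Its first and second derivatives are bounded by an absolute constant.*
3. *If $\|\nabla(s^2-y^2+P_0)\|\le\eta$ at $(\theta,s,y)$, then a solution of the instance can be computed from $\theta$ in polynomial time.*

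*Proof.* Let $\zeta(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It satisfies $0\le\zeta'\le2$. For a closed interval, possibly unbounded, put

$$\beta_{[a,b]}(u)=\zeta(u-a+2)\,\zeta(b-u+2),\qquad\beta=\beta_{[0,0]}.$$

This function is $1$ within distance one of the interval and $0$ beyond distance two. Its two factors never vary at the same point.

*Pictures.* Let $N\ge2$ bound all word lengths, sources and targets in the film of Proposition 3.3. Regard every letter as a partial map of $[N]$, and pad every word on the right with copies of $\mathrm{id}_N$ to length $N$. Each move becomes at most $N$ *exchanges*, in which adjacent letters $f,g$ are replaced by letters $f',g'$ with the same explicit composite $h$. The extra exchanges carry a padding letter to or from the right end.

To draw a word in the $(s,y)$-plane, put $s_i=10i-5$ and place a node at $(s_i,10x)$ for each $0\le i\le N$ and $x\in[N]$. Draw a wire $(x,x')$ of the $i$th letter as the graph

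$$y=10x+10(x'-x)\,\zeta\Big(\frac{s-s_{i-1}-3}4\Big),\qquad s_{i-1}\le s\le s_i. \tag{3.8}$$

Add two *leads*, $(-\infty,s_0]\times\{0\}$ and $[s_N,\infty)\times\{0\}$, and a *rail*, $[3,s_N]\times\{-10\}$.

Each connected component of the drawing is the graph of a function $\gamma$ over an interval $I$, possibly a single point. Extend $\gamma$ by constants. The *picture* of the word is

$$E(s,y)=\sum_{\text{components}}\beta_I(s)\,\beta(y-\gamma(s)). \tag{3.9}$$

The summands have disjoint supports, because wires are horizontal within distance three of each column, and wires of one letter are vertically at least ten apart. Apart from the leads, all supports lie in the disc of radius $R=20N$ about the origin.

*Exchanges.* We join consecutive pictures by phases of unit duration, each run with the clock $\zeta$. The resulting family $E_t$ is then $C^2$ in all variables. During an exchange it will satisfy

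$$\partial_tE\ge-C\,\|\nabla_{s,y}E\|,\qquad C=O(N). \tag{3.10}$$

Linear interpolation toward a pointwise larger function satisfies (3.10). So does moving the curves and endpoints in (3.9) while the supports remain disjoint. Indeed, if the endpoints have speed at most $v$, then $|\partial_t\beta_I|\le v|\partial_s\beta_I|$, and hence

$$|\partial_tE|\le v\,|\partial_sE|+\big(v\,|\partial_s\gamma|+|\partial_t\gamma|\big)\,|\partial_yE|.$$

Let $s_i$ be the column between $f$ and $g$. The exchange has five phases.

1. Retract each wire of $f$ that is not continued by $g$ along its own curve to column $i-1$. Retract each wire of $g$ that does not continue a wire of $f$ to column $i+1$. The band $|s-s_i|\le2$ now contains only isolated nodes and horizontal arcs that cross it. Let these arcs have heights $y_0<y_1<\dots<y_r$, where $y_0=-10$ belongs to the rail. Put $y_{r+1}=10N$.

2. In the band, interpolate toward
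$$\sum_{j=0}^r\Big[(1-\beta(s-s_i))\,\beta(y-y_j)+\beta(s-s_i)\,\beta_{[y_j,c_j]}(y)\Big],\qquad c_j=y_{j+1}-10. \tag{3.11}$$
The vertical bars in (3.11) cover all isolated nodes, so this is a pointwise increase.

3. Decrease each $c_j$ to $y_j$. The summands of (3.11) have disjoint supports. The $j$th changes only where $y\ge y_j$, and both its terms are nonincreasing in $y$ there. Thus $|\partial_tE|\le|\dot c_j|\,|\partial_yE|$. The isolated nodes have now disappeared.

4. For each $x$ in the domain of $h$, slide the middle height of its two wires linearly from $10f(x)$ to $10f'(x)$, keeping the shape (3.8). Since $f$ and $f'$ are increasing, the vertical gaps remain at least ten.

5. Every remaining arc is part of the next drawing. Interpolate upward to the next picture.

All five phases satisfy (3.10). For a fault, use one *faulty phase*, which interpolates linearly between the two pictures. All these changes take place inside the disc of radius $R$.

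*Closing the loop.* Begin with $E_0=\beta(y)$. The first drawing contains the whole line $y=0$, so we can interpolate upward to its picture. Then run the film.

The last picture vanishes on $|s|\le1$, because its first letter has no wire. We can therefore interpolate upward to $1-\beta(2s)$. Finish with two sweeps:

$$E=1-\beta_{[-r,r]}(2s),\quad r:0\to6R;\qquad\quad E=\beta_{[-r,r]}(y)-1,\quad r:6R\to0. \tag{3.12}$$

At their junction, both functions vanish on the disc of radius $3R$, which is the only region we use. If $T$ is the total number of phases, then $E_T=E_0-1$.

Write $\xi=(s,y)$ and $Q=s^2-y^2$. Put

$$\kappa(u)=\zeta\Big(\frac{u-R^2}{3R^2}\Big),\qquad B=\kappa(\|\xi\|^2)\,Q,\qquad\chi=\zeta\Big(\frac{9R^2-\|\xi\|^2}{5R^2}\Big).$$

For $0<\alpha\le1$, define

$$F_t=B+\alpha\chi\cdot(E_t+t/T). \tag{3.13}$$

This family extends to a $C^2$ function with period $T$ in $t$.

*No other stationary points.* For $\|\xi\|\ge2R$ we have $B=Q$, $\|\nabla E\|\le4$, $|E_t+t/T|\le2$ and $\|\nabla\chi\|\le1$. Hence $\|\nabla_\xi F\|\ge4R-6>1$ there.

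For $\|\xi\|\le2R$ we have $\chi=1$. After enlarging $C=O(N)$, we claim that outside faulty phases

$$\partial_tF\ge\frac\alpha T-C\,\|\nabla_\xi F\|. \tag{3.14}$$

This is immediate wherever $\partial_tE\ge0$. During an exchange it follows from (3.10), because $B=0$ on the disc of radius $R$.

For the sweeps, compute

$$\partial_sB=2s(\kappa+\kappa'Q),\qquad\partial_yB=-2y(\kappa-\kappa'Q).$$

In the first sweep, $E$ is independent of $y$, $s\,\partial_sE\ge0$, and $|\partial_tE|\le O(R)|\partial_sE|$. Where $Q\ge0$ we also have $s\,\partial_sB\ge0$, so $\alpha|\partial_sE|\le|\partial_sF|$. Where $Q<0$ we have $|\partial_sB|\le|\partial_yB|=|\partial_yF|$, so $\alpha|\partial_sE|\le|\partial_sF|+|\partial_yF|$.

In the second sweep, $E$ is independent of $s$, $y\,\partial_yE\le0$, and $|\partial_tE|\le O(R)|\partial_yE|$. Where $Q\le0$ we have $y\,\partial_yB\le0$, and where $Q>0$ we have $|\partial_yB|\le|\partial_sF|$. The same argument applies, and (3.14) follows.

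*Rescaling.* Put $\lambda=10R$ and

$$P_0(\theta,\xi)=\lambda^{-2}F_{T\theta}(\lambda\xi)-Q(\xi).$$

Then $|P_0|\le(4R^2+2)/\lambda^2\le\frac1{10}$, and property 1 holds. The part of $P_0$ that does not involve $\alpha$ is independent of the instance. Choose $\alpha=2^{-\rm poly}$ so that the remaining part has $C^2$ norm at most one. This gives property 2.

Take $C\ge1$ and $\eta=\alpha/(4CT\lambda^2)$. At a point where $\|\nabla(Q+P_0)\|\le\eta$, we have $\|\nabla_\xi F\|\le\alpha/(4CT)$. If the phase containing $T\theta$ were not faulty, (3.14) would give $\partial_\theta P_0\ge3\alpha/(4\lambda^2)>\eta$. So the phase is faulty, and its label is a solution.

Finally, the value of $E_t$ at a point depends on only a bounded number of nearby wires. Binary search in the ordered wire lists finds them. All derivatives have the required bounds, so $P_0$ is tame. □

### 3.3 Turning the extrema into saddles

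*Proof of hardness in Theorem 3.1.* It suffices to treat $n=2$, since the splines may ignore additional coordinates. All constants in this subsection are absolute.

First add a fourth variable by putting $P_1(\theta,s,y,w)=P_0(\theta,s,y)\,\beta(w)$. For either sign, the function

$$s^2-y^2\pm w^2+P_1 \tag{3.15}$$

has $w$-derivative of magnitude at least $2-\frac15$ when $|w|\ge1$. For $|w|\le1$ we have $P_1=P_0$. Thus the $\theta$-coordinate of any $\eta$-stationary point of (3.15) yields a solution. Let the integer $L_1\ge1$ bound the second partial derivatives of $P_1$, and put $\tau=1/(20L_1)$.

*The first two factors.* Let $\psi$ be an even $1$-periodic function whose second derivative is $1$ on $[0,\frac18]$, is $-1$ on $[\frac38,\frac12]$, and is linear between these intervals. Its only critical points are $0$ and $\frac12$. With $x=(p_1,q_2,p_2)$, start from

$$G_0(x)=\tau^3\psi(p_1)+\tau\psi(q_2)+\tau\psi(p_2).$$

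Near its minimum, $G_0$ is a constant plus $\tau\rho^2/2$, where $\rho=\|(\tau p_1,q_2,p_2)\|$.

We sharpen this minimum. Put $\rho_1=\tau/10$ and $\rho_0=\rho_1/(1+\frac3{2\tau^2})$. Let $\omega''$ be the piecewise linear function with values $1/\tau,\ 1/\tau,\ 0,\ 0,\ \tau$ at the points $0,\ \rho_0,\ 2\rho_0,\ \rho_1-2\rho_0,\ \rho_1$. With $\omega'(0)=0$ we get

$$\omega'(\rho_1)=\frac{3\rho_0}{2\tau}+\tau\rho_0=\tau\rho_1.$$

Replace $G_0$ by $\omega(\rho)$ on $\{\rho\le\rho_1\}$, matching the additive constant. The new piece is convex, and the join is $C^2$. Make the opposite modification at the maximum $(\frac12,\frac12,\frac12)$.

Call the result $G$, and regard it as a function on $\mathbb T^4$ independent of $q_1$. It is tame and does not depend on the instance. Its critical set consists of the eight circles $x=x^*\in\{0,\frac12\}^3$. Within distance $\rho_0$ of each circle, $G$ is a constant plus $\frac12\sum_ia_i(x_i-x_i^*)^2$. The coefficients are:

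- $a=\pm(\tau,1/\tau,1/\tau)$ on the two extremal circles;
- $a=(\pm\tau^3,\pm\tau,\pm\tau)$, with signs not all equal, on the other six.

In particular, $\|\nabla G\|$ is at least a constant times the distance to the critical set.

Since $G$ is independent of $q_1$,

$$\det\big(I+\tfrac t2J\nabla^2G\big)=1+\tfrac{t^2}4\det\nabla^2_{q_2,p_2}G.$$

The determinant on the right is nonnegative on the two modified pieces and at least $-\tau^2$ elsewhere. Hence $G$ is admissible. Let $L_2\ge1$ be a Lipschitz constant for the inverses of $\mathrm{id}\pm\frac12J\nabla G$.

*Their product.* Near a critical circle, put $M=\frac12J\nabla^2G$. Then $M^2=0$ on the $(q_1,p_1)$-plane and $M^2=-\frac14a_2a_3I$ on the $(q_2,p_2)$-plane. In coordinates centred at a point of the circle,

$$4M(I+M^2)^{-1}m=J\nabla\widetilde Q(m),\qquad\widetilde Q=\tfrac12\sum_ib_i(x_i-x_i^*)^2, \tag{3.16}$$

where

$$b_1=2a_1,\qquad(b_2,b_3)=\frac{2\,(a_2,a_3)}{1-a_2a_3/4}.$$

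The denominator is positive on the six saddle circles and negative on the two extremal circles. Consequently, *both signs occur among the $b_i$ on all eight circles*. Also, $0<|b_i|\le9\tau$.

*The third factor.* Fix a small constant $\delta\le\tau$. Near each circle, name the three coordinates $\sqrt{|b_i|/2}\,(x_i-x_i^*)/\delta$ as $s,y,w$, in an order such that $\widetilde Q=\delta^2(s^2-y^2\pm w^2)$. Put

$$P=\delta^2P_1(q_1,s,y,w)$$

there, and put $P=0$ elsewhere.

The function $P$ is supported within distance $d_0=O(\delta)$ of the circles. Choose $\delta$ so that $3L_2d_0\le\rho_0$. Each entry of $\nabla^2P$ has magnitude at most $5\tau L_1=\frac14$. Thus $\|\nabla^2P\|\le1$, so $P$ is admissible and $\|\nabla P\|\le d_0$.

*Decoding.* Suppose $z_1,z_2,z_3$ have residuals (2.1) of norm at most $\varepsilon\le d_0$ for the triple $(G,G,P)$.

Assume first that $m_3$ is farther than $d_0$ from every circle. Then $\nabla P(m_3)=0$, so both $z_3-z_1$ and $m_2-m_1$ are $O(\varepsilon)$. Adding the first two residual equations shows that $\nabla G(m_1)$ and $\nabla G(m_2)$ are $O(\varepsilon)$. Hence $m_1$ is within $O(\varepsilon)$ of a circle. But

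$$m_3-m_1=\tfrac12\big(J\nabla G(m_2)+r_2\big)=O(\varepsilon).$$

This is a contradiction for small $\varepsilon$.

So $m_3$ is within $d_0$ of a lift of some circle, and $z_1,z_3$ are within $2d_0$ of it. We have

$$(\mathrm{id}-\tfrac12J\nabla G)(m_1)=z_1+\tfrac12r_1,\qquad(\mathrm{id}+\tfrac12J\nabla G)(m_2)=z_3-\tfrac12r_2.$$

Both maps fix the lifted circle pointwise. Therefore $m_1$ and $m_2$ lie within $3L_2d_0\le\rho_0$ of it, where $G$ is quadratic. In centred coordinates,

$$(I-M)z_2=(I+M)z_1+r_1,\qquad(I-M)z_3=(I+M)z_2+r_2.$$

Eliminating $z_2$ gives $(I+M^2)(z_3-z_1)=4Mm_3+O(\varepsilon)$. By (3.16),

$$z_3-z_1=J\nabla\widetilde Q(m_3)+O(\varepsilon).$$

The third residual equation now gives $\nabla(\widetilde Q+P)(m_3)=O(\varepsilon)$. Take $\varepsilon$ to be a sufficiently small constant times $\eta$. Then $m_3$ corresponds to an $\eta$-stationary point of (3.15), and its $q_1$-coordinate yields a solution.

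Finally, use Lemma 2.4 to replace $G$ and $P$ by splines, and ask for accuracy $\varepsilon/2$. A sufficiently close $C^2$ approximation changes each residual by at most $\varepsilon/2$. It also preserves admissibility and an absolute Hessian bound. □

### 3.4 Membership by a linking argument

We first isolate a finite problem. Its input is a grid

$$\Lambda=(\mathbb Z/\nu\mathbb Z)^{d_0}\times\{-X,\dots,X\}^a\times\{-Y,\dots,Y\}^b,\qquad\nu\ge4,\quad b,Y\ge1,$$

with points $(\theta,x,y)$. Here $d_0,a,b$ are dimensions written in unary, and the side lengths are written in binary. Circuits compute a height $H:\Lambda\to\mathbb Z$ and a signed coordinate vector $e(v)$ for each vertex $v$. The task is to exhibit a failure of one of three conditions:

- **(C1)** $H\ge0$ wherever $y=0$.
- **(C2)** $H<0$ wherever some $|y_i|=Y$.
- **(C3)** If $H(v)\ge0$, $w\in\Lambda$ and $\|w-v\|_\infty\le1$, then $w+e(v)\in\Lambda$ and $H(w+e(v))<H(w)$.

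**Lemma 3.7 (Finite linking).** *This problem is total and lies in FREGE.*

*Proof.* Suppose all three conditions hold. Order the vertices by height, breaking ties lexicographically. The *top* of a unit grid cube is its highest vertex. A cube with top $v$ is *low* if $H(v)<0$. Otherwise it is *parallel* if it has an edge parallel to $e(v)$, and *transverse* if it has none.

For a transverse cube $\sigma$ with top $v$, let $\widehat\sigma$ be the prism between $\sigma$ and $\sigma+e(v)$. By (C3), this prism lies in $\Lambda$ and has top $v$. Each of its facets other than $\sigma$ either has a lower top or is parallel with top $v$. Conversely, every parallel cube is such a prism, since (C3) prevents it from containing $v-e(v)$.

We use cochains over $\mathbb F_2$, and write $\mathrm dc(\rho)$ for the sum of $c$ over the facets of $\rho$. For a $(b-1)$-cube $\sigma$, let $c_0(\sigma)=1$ exactly when its projection to the $y$-coordinates is $\{j\}\times[0,1]^{b-1}$ with $j\ge1$. Then $\mathrm dc_0(\rho)=1$ exactly when $\rho$ projects onto $[0,1]^b$. By (C1), no such $\rho$ is low.

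Define $c$ on $(b-1)$-cubes by recursion on their tops:

$$c(\sigma)=\begin{cases}c_0(\sigma)&\sigma\text{ low},\\[2pt]0&\sigma\text{ parallel},\\[2pt]\sum_{\sigma'}c(\sigma')&\sigma\text{ transverse}.\end{cases} \tag{3.17}$$

The sum runs over the facets $\sigma'$ of $\widehat\sigma$ that have a lower top than $\sigma$.

We claim that $\mathrm dc=0$. On a low $b$-cube, $\mathrm dc=\mathrm dc_0=0$. On a parallel $b$-cube, $\mathrm dc=0$ by (3.17). So a counterexample $\rho$ with the lowest possible top must be transverse. The values of $\mathrm dc$ on the facets of $\widehat\rho$ sum to zero. Every facet other than $\rho$ is parallel or has a lower top, and so contributes zero. Hence $\mathrm dc(\rho)=0$, which proves the claim.

Now sum over the $b$-cubes of the disc $D=\{\theta=0,\ x=0\}$. Its boundary facets are low by (C2). Thus

$$0=\sum_{\rho\subset D}\mathrm dc(\rho)=\sum_{\sigma\subset\partial D}c(\sigma)=\sum_{\sigma\subset\partial D}c_0(\sigma)=\sum_{\rho\subset D}\mathrm dc_0(\rho)=1.$$

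This contradiction proves totality.

It remains to carry out the argument in $U^1_2$. That theory has comprehension and the least-element principle for bounded formulas with set parameters. It also has induction of polynomial length for statements asserting the existence of a set. In particular, it can count exponentially large sets, and it proves the usual rules for rearranging finite sums (Buss, 1986; Krajíček, 1995, Section 5.5).

These principles cover every step above except the exponentially deep recursion (3.17). Write that recursion as $c=c_*+Zc$, where the entries of the vector $c_*$ and the matrix $Z$ are polynomial-time computable. Encode the vertex order by nonnegative integer keys below $2^\ell$, with $\ell$ polynomial. A nonzero entry of $Z$ lowers the key of the top.

Polynomial-length induction constructs the matrices $Z^{2^j}$ for $j\le\ell$ by squaring. It shows that their nonzero entries lower the key by at least $2^j$, and that

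$$(I+Z)\prod_{i<j}(I+Z^{2^i})=I+Z^{2^j}.$$

Hence $Z^{2^\ell}=0$, and $c=\prod_{i<\ell}(I+Z^{2^i})\,c_*$ solves (3.17). Theorem 2.6 now applies. □

*Proof of membership in Theorem 3.1.* Append at most two zero splines so that $k\ge3$ is odd. Deleting the extra points from a solution multiplies the residual bound by at most $2^{\rm poly}$, so this is harmless. Consider the action

$$\mathcal A(z_1,\dots,z_k)=\sum_j\Big[\tfrac12\langle Jz_j,z_{j+1}\rangle-S_j(m_j)\Big].$$

Its gradient with respect to $z_j$ is $-\frac12J(r_{j-1}+r_j)$. Since $k$ is odd, $2r_j$ is an alternating sum of the vectors $r_{i-1}+r_i$. Therefore $\|r_j\|\le k\|\nabla\mathcal A\|$.

The kernel of the quadratic part is given by $z_{j+1}=z_{j-1}$ for all $j$, so it consists of the constant sequences. Put $\theta=z_1$, and diagonalize the quadratic part over $\mathbb Q$ in the differences $z_j-z_1$. This takes polynomial time and gives

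$$\mathcal A=\sum_{i\le a}\lambda_ix_i^2-\sum_{i\le b}\mu_iy_i^2-S(\theta,x,y),\qquad\lambda_i,\mu_i>0,$$

where $S$ is periodic in $\theta$. Reversing all the $p$-coordinates negates the quadratic part, so $a=b\ge1$.

It suffices to find a point with $\|\nabla\mathcal A\|\le\varepsilon'$ in these coordinates, for a suitable $\varepsilon'=2^{-\rm poly}$. Let $d=2nk$. Let $L\le2^{\rm poly}$ bound $|S|$, $\|\nabla S\|$ and the Lipschitz constant of $\nabla\mathcal A$. Choose integers $X',Y'\ge3$ such that, for all $i$,

$$2\lambda_i(X'-2)>L,\qquad\mu_i(Y'-1)^2>2L+X'^2\sum_j\lambda_j.$$

Place a grid of spacing $1/\nu\le\min\{\frac14,\varepsilon'/(2dL)\}$ on $\mathbb T^{2n}\times[-X',X']^a\times[-Y',Y']^b$. Let $H$ be $\mathcal A+L$, multiplied by a common denominator. Then (C1) holds. Moreover $H<0$ whenever some $|y_i|\ge Y'-1$, so (C2) holds.

Let $v$ be a vertex with $H(v)\ge0$. If some $|x_i|\ge X'-1$, let $e(v)$ point inward in that coordinate. Condition (C3) then holds at $v$ by the choice of $X'$.

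Otherwise, let $e(v)$ be the coordinate direction of steepest descent. Its directional derivative at $v$ is at most $-\|\nabla\mathcal A(v)\|/\sqrt d$. All segments involved in (C3) lie in the box and within distance $2\sqrt d/\nu$ of $v$. So (C3) can fail at $v$ only if

$$\|\nabla\mathcal A(v)\|\le2dL/\nu\le\varepsilon'.$$

Thus $\mathrm{HAM}_n$ reduces to the problem of Lemma 3.7. □

## 4 What the third factor changes

Table 1 compares the two regimes.

**Table 1: Periodic fixed-point search by number of factors.**

| | One or two factors | Three or more factors, $n\ge2$ |
|---|---|---|
| function whose stationary point is sought | periodic | periodic plus an indefinite quadratic |
| reason a solution exists | a minimum | linking |
| object used by the existence proof | one low point | a cochain on exponentially many cubes |
| complexity | in PLS | FREGE-complete |

The hard maps have uniformly bounded derivatives, and their first two factors approximate one fixed map. The instance enters through the exponentially small term in (3.13). The sign change in (3.16) ensures that all eight circles of fixed points can be hidden in the same way, leaving none for descent to find.

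We close with three questions.

1. **What is the complexity on the two-torus?** Proposition 3.6 uses three variables, so our reduction does not reach $n=1$. That case is the periodic counterpart of the Poincaré–Birkhoff theorem.

2. **Can dimension replace precision?** Does FREGE-hardness persist at inverse-polynomial accuracy when $n$ grows and the generating functions are explicit trigonometric polynomials?

3. **How many queries do three factors require?** The proof of Lemma 2.3 transfers Li's query bound to two factors. With three factors there may be no minimum to enclose, and we do not know the optimal exponent.

## A Spline approximation

We prove Lemma 2.4. Let $L\ge1$ bound the derivatives of the tame function $S$ and the Lipschitz constant of its Hessian. Let the circuit output a value $a_v$ within $\nu^{-3}$ of $S(v/\nu)$.

By the B-spline differentiation identity, each partial derivative of the spline of order $j\le2$ is a convex combination of the corresponding $j$th differences of $a$, multiplied by $\nu^j$. Li records these formulas for $d=3$ in his Appendix B, and they are the same in every dimension. At a point $x$, only samples within $O_d(1/\nu)$ of $x$ contribute.

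Each scaled difference of exact samples is an average of the corresponding derivative of $S$ over such a neighbourhood. Rounding contributes $O(\nu^{j-3})$. The $C^2$ error is therefore $O_d(L/\nu)$, and $\nu=2^{\rm poly}$ suffices. □

## B Indexing the films

**Words.** If $A$ has $r$ quantifiers, then $W_A$ has length $\ell_r$, where $\ell_0=1$ and $\ell_r=4\ell_{r-1}+1$. All its sources and targets have size at most $2\cdot4^r$. Each letter is an identity multiplied by a letter whose source and target have size at most eight. One descent through (3.4) finds that letter. Hence $W_A$ is explicit, and so is every $V_\pi$.

**The three laws.** In Lemma 3.4, a step is indexed by at most two positions in the given words and a bounded counter. The current word consists of boundedly many blocks. Each block is a single letter or a segment of a given word, possibly inverted and multiplied by identities.

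The wires of each intermediate composite are indexed lexicographically by the wires of at most two given letters and by free coordinates. Their number and their $j$th member are therefore computable in polynomial time. The same holds for $\phi_\pi$.

**The recursions.** Each film in Lemma 3.5 and Proposition 3.3 is a concatenation of boundedly many pieces. A piece is a single step, an instance of Lemma 3.4, or a film from the next level of recursion. It may be reversed, multiplied by an identity, and placed between explicit words.

The recursion has polynomial depth. At each level, durations and word lengths grow by at most a constant factor plus $2^{\rm poly}$, and sources and targets grow by at most a factor $2^{\rm poly}$. All therefore remain at most $2^{\rm poly}$.

Pad the pieces with idle steps, so that all pieces at a given level have the same known duration. A step number then selects one piece at each level. Following this chain computes the length of the current word, the position and kind of the step, and any requested wire. A fault occurs only at a leaf $\pi$ of type 1, and running the solver with the answers $\pi$ computes its label.

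Likewise, in Section 3.2 we pad the exchanges and phases arising from each step to a common number. The phase containing $T\theta$ then identifies its step by integer division.
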